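# The Sharp Dependence on the Order in Completing Bounded Real Tensors of Fixed CP Rank under Strong Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for completing an order-$N$ tensor of low CP rank exceed the parameter count by a factor that grows with $N$. This factor is at least $N$ in a recent bound for group-sparse CP decomposition, and $\ln N$ in bounds based on the pseudo-dimension. We determine how far it can be reduced. Consider real $n\times\cdots\times n$ tensors with CP rank at most $r\le n^{\lfloor N/2\rfloor}$ and entries bounded by $L$, observed at $l$ random entries on average with Gaussian noise of level $\sigma\ge L$. We prove that the minimax mean squared error is
$$\min\Big\{L^2,\ \frac{\sigma^2rNn}{l}\ln\Big(e+\frac{\min\{s,N\}}{\sqrt N}\Big)\Big\},\qquad s=\ln_+\frac{lL^2}{\sigma^2rNn},$$
up to an absolute constant in the lower bound and a factor $O(1+\ln r)$ in the upper bound. Thus, at fixed rank, the rate is the parameter count until the oversampling ratio reaches about $e^{\sqrt N}$. Beyond that point an extra factor is unavoidable, and it grows to $\ln N$. With complex factors, $\ln N$ is needed at every sample size. We also treat unequal mode sizes. The upper bound requires neither incoherence nor knowledge of the rank, but the estimator is not computationally efficient.

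## 1 Introduction

A CANDECOMP/PARAFAC (CP) decomposition describes a tensor in $\mathbb R^{n_1\times\cdots\times n_N}$ by about $r\nu$ numbers, where $r$ is the rank and $\nu=n_1+\cdots+n_N$. This count is only linear in the order $N$, which makes the format attractive for incomplete data with many modes. In the completion problem one observes
$$\mathcal Y(x)=\mathcal X^*(x)+\mathcal E(x),\qquad x\in\Omega, \tag{1}$$
where $\Omega$ is a random index set of expected size $l$, the noise has variance $\sigma^2$, and the entries of $\mathcal X^*$ are bounded by $L$. Counting parameters suggests a mean squared error of order $(\sigma^2+L^2)r\nu/l$.

Known upper bounds are larger. Jain et al. [2] extended the penalized likelihood analysis of Soni et al. [3] to third-order CP models. Recently, Chen et al. [1, Theorem 4.2] treated every order and an unknown rank $r\le R$ by means of a group-sparse penalty. Their bound has order
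$$(\sigma^2+L^2)\big(N+\ln(Rn_{\max})\big)\frac{r\nu+R}{l}+\frac{L^2\ln l}{l}+\frac{L^2}{l^{2/N}}. \tag{2}$$
Real algebraic geometry gives complexity bounds that need no control on the factors. Zhang and Kileel [4] bounded the covering numbers of tensors of low CP rank. Khavari and Rabusseau [5] bounded their pseudo-dimension by $O(r\nu\ln N)$. To our knowledge, this is the best available dependence on $N$ for general rank.

Sharp rates have mostly been studied at fixed order. Ghadermarzy et al. [6] obtained them over norm balls that relax the rank constraint. Zhou and Zhu [7] found the minimax risk for Bernoulli and Poisson tensors of low CP rank, with constants that depend on the order. For growing order, Gomez-Leos and López [8] studied exact completion at rank one. It is also known that unit rank-one tensors have packings large enough to produce a factor $\ln N$ [9, 10]. Those packings need not respect an entrywise bound, so they do not settle the completion problem.

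This leaves a natural question. What is the smallest factor that can replace $N+\ln(Rn_{\max})$ in (2)?

We show that at fixed rank the answer is neither $1$ nor $\ln N$: it depends on the sample size. Changing the entries of every factor by a relative amount $N^{-1/2}$ produces a distinguishable rank-one tensor. Allowing $K$ such levels yields $\ln K$ nats per parameter, but it inflates the largest entry by about $e^{K\sqrt N}$. Only signals far weaker than $L$ have room for this inflation, and such signals matter only when $l$ is large.

The main difficulty is to prove that no other construction does better. A bounded tensor may be a sum of arbitrarily large, nearly cancelling components [11], so the bound on its entries gives no direct information about its factors.

### 1.1 Contributions

The results are stated in terms of an explicit effective dimension $D(s)$, which lies between $\nu$ and $\nu\ln(e+\sqrt N)$.

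- We prove the minimax lower bound $c\min\{L^2,\sigma^2rD(s)/l\}$ for every noise level and sampling rate, provided that $r\le n_2n_4\cdots$ when the modes are sorted by decreasing size (Theorem 4.1). With complex factors, the largest value $D(N)$ applies at every sample size (Theorem 4.2).

- We bound the packing numbers of real rank-$r$ tensors in terms of the ratio between their largest entry and their root mean square. No assumption is made on the decomposition (Theorem 5.1).

- We deduce that a rank-penalized estimator has error $O\big((\sigma^2+L^2)\,r\,(D(s)+\nu\ln\min\{r,N\})/l\big)$, with no dependence on the initial rank $R$ (Theorem 5.2). If $\sigma\ge L$, or if all entries are observed, this matches the lower bound up to $O(1+\ln r)$ (Corollary 5.3).

Our lower bounds concern the class defined by the entrywise bound alone. Chen et al. also impose a normalization on the factors, which we discuss in Remark 3.1.

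### 1.2 Organization

Section 2 collects notation and three basic lemmas. Section 3 states the model and the estimator. Section 4 proves the lower bounds, and Section 5 proves the upper bound. Section 6 concludes. One standard proof is deferred to the Appendix.

## 2 Preliminaries

Throughout, $N\ge2$ and $n_1\ge\cdots\ge n_N\ge2$. Put
$$M=\prod_i n_i,\qquad \nu=\sum_i n_i,\qquad \theta_i=\sqrt{n_i/\nu},$$
so that $\sum_i\theta_i^2=1$. The letters $c,C,c_0,C_1,\dots$ denote positive absolute constants, and $\ln_+u=\max\{0,\ln u\}$. Rank means real CP rank unless stated otherwise.

Inner products of tensors and of factor vectors are **averages** over their entries. Thus $\|\mathcal X\|^2=\|\mathcal X\|_F^2/M$ and $\|\mathbf a_1\circ\cdots\circ\mathbf a_N\|=\prod_i\|\mathbf a_i\|$. The largest absolute entry is $\|\mathcal X\|_\infty$. A set is $\varepsilon$-separated if its pairwise distances exceed $\varepsilon$.

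For a rank-one tensor $\mathcal U$ with given factors and a set of modes $B\subseteq[N]$, we write $\mathcal U^B$ for the outer product of the factors in $B$. A linear operator on the modes in $B$ is extended by the identity on the other modes. Operators on disjoint sets of modes commute.

**Definition 2.1** (Effective dimension). For $s\ge0$, let
$$D(s)=\max\Big\{\sum_{i=1}^N n_i\ln\Big(e+\frac{t_i}{\theta_i}\Big):\ 0\le t_i\le1,\ \sum_it_i\le s\Big\},$$
and let $H_r(s)=r\big(D(s)+\nu\ln\min\{r,N\}\big)$.

If all $n_i$ equal $n$, concavity gives
$$D(s)=Nn\ln\big(e+\min\{s,N\}/\sqrt N\big). \tag{3}$$

**Definition 2.2** (Factor distance and spike index). Let $\mathcal U=\mathbf a_1\circ\cdots\circ\mathbf a_N$ and $\mathcal V=\mathbf b_1\circ\cdots\circ\mathbf b_N$ have real unit factors. Set
$$\delta(\mathcal U,\mathcal V)^2=\sum_i\big(1-\langle\mathbf a_i,\mathbf b_i\rangle^2\big),\qquad \operatorname{sp}(\mathcal U)=\sum_i\big(1-\|\mathbf a_i\|_\infty^{-2}\big).$$

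The term $1-\langle\mathbf a_i,\mathbf b_i\rangle^2$ is half the squared Hilbert–Schmidt distance between the orthogonal projections onto $\mathbf a_i$ and $\mathbf b_i$. Hence $\delta$ satisfies the triangle inequality.

**Lemma 2.1.** *The function $D$ is nondecreasing. For $s,u\ge0$ and $\lambda\ge1$:*

(i) $\nu\le D(s)\le\nu\ln(e+\min\{s,\sqrt N\})$;

(ii) $D(s+u)\le D(s)+D(u)$;

(iii) $D(\lambda(s+1))\le D(s)+\nu(2+\ln\lambda)$.

*Proof.* Monotonicity and $D\ge\nu$ are clear. Jensen's inequality with weights $\theta_i^2$ bounds the objective by $\nu\ln(e+\sum_i\theta_it_i)$, which gives (i). For (ii), split a feasible $t$ in the ratio $s:u$ and use $\ln(e+a+b)\le\ln(e+a)+\ln(e+b)$. Replacing $t$ by $t/\lambda$ gives $D(\lambda u)\le D(u)+\nu\ln\lambda$. Now (iii) follows from (ii) and $D(1)\le2\nu$. $\square$

The next lemma is the familiar round-robin guarantee from fair division.

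**Lemma 2.2.** *Given $w_1,\dots,w_q:[N]\to[0,1]$, there are disjoint sets $B_1,\dots,B_q\subseteq[N]$ such that $\sum_{i\in B_j}w_j(i)\ge q^{-1}\sum_{i=1}^Nw_j(i)-1$ for every $j$.*

*Proof.* Let $j=1,\dots,q$ take turns choosing a remaining mode of largest weight $w_j$. The $k$th choice of $j$ has weight at least the $(kq)$th largest value of $w_j$. The sum of these values is at least $q^{-1}(\sum_iw_j(i)-q)$. $\square$

We also use a standard consequence of Warren's theorem [12], obtained by Dudley's sampling argument [13]. The proof is in Appendix A.

**Lemma 2.3.** *Let $F$ be a polynomial map of degree at most $d\ge1$ from $\mathbb R^p$ to a Euclidean space, and let $0<\varepsilon\le1$. An $\varepsilon$-separated subset of the unit ball that lies in the closure of $F(\mathbb R^p)$ has at most $(153d/\varepsilon)^{2p}$ elements.*

## 3 A rank-penalized CP model for incomplete tensors

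Let $\mathbb X_r=\{\mathcal X:\operatorname{rank}\mathcal X\le r,\ \|\mathcal X\|_\infty\le L\}$. We make three assumptions on (1).

**(i)** The true tensor satisfies $\|\mathcal X^*\|_\infty\le L$, where $L>0$.

**(ii)** Each index belongs to $\Omega$ independently with probability $\rho\in(0,1]$, and $l=\rho M$.

**(iii)** The noise entries are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, and they are independent of $\Omega$.

The numbers $L,\sigma,\rho$ are known. The minimax risk is
$$\mathfrak M_r=\inf_{\widehat{\mathcal X}}\ \sup_{\mathcal X^*\in\mathbb X_r}\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|^2 .$$
For $v>0$, define the logarithmic oversampling ratio
$$s_r(v)=\ln_+\frac{lL^2}{v\,r\nu}.$$

To define the estimator, take $v=\sigma^2+L^2$. When $\rho=1$, the choice $v=\sigma^2$ is also allowed. For $k\ge1$, put
$$h_k=H_k(s_k(v)),\qquad \varepsilon_k^2=vh_k/l,$$
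and let $\mathbb G_k$ be a maximal $\varepsilon_k$-separated subset of $\mathbb X_k$. Given an initial rank $R$, define
$$(\hat k,\widehat{\mathcal X})\in\operatorname*{argmin}_{1\le k\le R,\ \mathcal X\in\mathbb G_k}\Big\{\sum_{x\in\Omega}\big(\mathcal Y(x)-\mathcal X(x)\big)^2+C_0vh_k\Big\}. \tag{4}$$
As in [1], this is least squares over a finite candidate set, with a penalty on the number of active components. Here the candidates discretize the tensors rather than their factors.

**Remark 3.1.** In [1], the first $N-1$ factor matrices also have columns of unit Euclidean length, and the last has entries bounded by $L$. These conditions force
$$\|\mathcal X^*\|^2\le r^2L^2n_1/M=(r\rho)\,L^2rn_1/l.$$
Under them, the zero estimator already achieves (2) whenever $r\rho\le1$. We therefore keep only the entrywise bound, which the proof in [1] also uses. Our upper bound applies with or without their normalization. Our lower bound is for the larger class $\mathbb X_r$. Its hard instances can be written with entries bounded by $1$ in $N-1$ factors and by $L$ in the last, which is the type of normalization used in [2].

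## 4 Lower bound

### 4.1 Construction of the hard tensors

The odd modes will carry the information, and the even modes will keep the $r$ components apart. Let $O$ be the set of odd $i\in[N]$. Since the sizes are sorted, $\sum_{i\in O}n_i\ge\nu/2$.

**Lemma 4.1.** *For every $t\in[0,1]^O$ there is a finite set $\mathbb U$ of unit rank-one tensors on the modes $O$, with pairwise distances at least $c_0$, such that*
$$\|\mathcal U\|_\infty\le\exp\Big(\sum_{i\in O}t_i\Big)\quad(\mathcal U\in\mathbb U),\qquad \ln|\mathbb U|\ge\frac1{12}\sum_{i\in O}n_i\ln\Big(e+\frac{t_i}{\theta_i}\Big).$$

*Proof.* Put $Z_i=1+\lfloor t_i/\theta_i\rfloor$, $m_i=\lfloor n_i/2\rfloor\ge n_i/3$ and $p=\sum_{i\in O}m_i\ge\nu/6$. Write $|\cdot|$ for the ordinary Euclidean norm.

Choose a maximal family of integer label vectors $z=(z_i)\in\prod_{i\in O}[2Z_i]^{m_i}$ with $|z-z'|^2>p/16$ for distinct members. The number of integer vectors within squared distance $p/16$ of a given one is at most
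$$e^{3p/16}\Big(\sum_{k\in\mathbb Z}e^{-3k^2}\Big)^p\le2^{p/2}.$$
The family therefore has at least $\prod_i(2Z_i)^{m_i/2}$ members. Since $(2Z_i)^2\ge e+t_i/\theta_i$, this is the required number.

List the $2Z_i$ numbers $\pm(1+k\theta_i)$, $0\le k<Z_i$, in increasing order. Consecutive numbers differ by at least $\theta_i$. Let the first $m_i$ entries of $\mathbf a_i$ be the numbers with labels $z_i$, and let its other entries be $1$. Then
$$1\le\|\mathbf a_i\|\le\|\mathbf a_i\|_\infty\le1+t_i\le2.$$
Let $\mathcal U$ be the outer product of the vectors $\mathbf a_i/\|\mathbf a_i\|$. It satisfies the stated entrywise bound.

For two members of the family, Lagrange's identity gives
$$\|\mathbf a_i\|^2\|\mathbf a_i'\|^2-|\langle\mathbf a_i,\mathbf a_i'\rangle|^2=\frac1{n_i^2}\sum_{x<y}|a_i(x)a_i'(y)-a_i(y)a_i'(x)|^2\ge\frac1{2n_i}\sum_{x\le m_i}|a_i(x)-a_i'(x)|^2, \tag{5}$$
where we kept only the pairs $x\le m_i<y$. Consequently
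$$1-\frac{|\langle\mathbf a_i,\mathbf a_i'\rangle|^2}{\|\mathbf a_i\|^2\|\mathbf a_i'\|^2}\ge\frac{|z_i-z_i'|^2}{32\nu}. \tag{6}$$
The right-hand sides sum to at least $1/3072$. Hence $|\langle\mathcal U,\mathcal U'\rangle|\le e^{-1/6144}$, and we may take $c_0^2=2-2e^{-1/6144}$. $\square$

### 4.2 Analysis of the lower bound

We use the following testing bound (see [14]).

**(F)** Suppose that one of $K\ge2$ distributions is chosen uniformly, and that their pairwise Kullback–Leibler divergences are at most $(\ln K)/10$. Then every test errs with probability at least $1/4$.

For $K\ge3$, Fano's inequality gives an error of at least $0.9-\ln2/\ln3>1/4$. For $K=2$, the claim follows from Pinsker's inequality.

**Theorem 4.1.** *Suppose that (i)–(iii) hold and $1\le r\le\prod_{i\text{ even}}n_i$. Then, with $s=s_r(\sigma^2)$,*
$$\mathfrak M_r\ge c\min\Big\{L^2,\ \frac{\sigma^2rD(s)}{l}\Big\}.$$

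*Proof.* Let $t^*$ attain $D(s/4)$. For $i\in O$ put $t_i=\max\{t_i^*,t_{i+1}^*\}$, where $t^*_{N+1}=0$. The function $n\ln(e+t\sqrt{\nu/n})$ increases in both $n$ and $t$. Together with Lemma 2.1(ii), this gives
$$\sum_{i\in O}n_i\ln(e+t_i/\theta_i)\ge D(s/4)/2\ge D(s)/8.$$
Lemma 4.1 now provides a set $\mathbb U$ with $\ln|\mathbb U|\ge D(s)/96$ whose members satisfy $\|\mathcal U\|_\infty\le e^{s/4}$.

Next we construct disjoint boxes in the even modes. Denote their sizes by $q_1,q_2,\dots$. Choose $k$ such that $Q:=q_1\cdots q_{k-1}\le r\le Qq_k$, and put $b=\lfloor r/Q\rfloor$. Take $b$ disjoint subsets of $[q_k]$, each of size $\lfloor q_k/b\rfloor$. A box fixes the first $k-1$ even indices and restricts the $k$th to one of these subsets. There are $r'=bQ\in[r/2,r]$ boxes. They have a common relative size $\pi_0$, with $1/2\le r'\pi_0\le1$. Their indicators $\mathcal I_j$ have rank one.

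Draw $\mathcal U_1,\dots,\mathcal U_{r'}$ independently and uniformly from $\mathbb U$, and set
$$\mathcal X^*=\tau\sum_{j=1}^{r'}\mathcal U_j\circ\mathcal I_j,\qquad \tau^2=\frac1{3840}\min\Big\{L^2,\frac{\sigma^2rD(s)}l\Big\},$$
with the modes in their original order. If $s=0$, then $\|\mathcal X^*\|_\infty\le\tau\le L$. If $s>0$, then $\sigma^2r\nu/l=L^2e^{-s}$ and $D(s)\le\nu(1+s)$, so
$$\|\mathcal X^*\|_\infty^2\le\tau^2e^{s/2}\le L^2(1+s)e^{-s/2}/3840\le L^2.$$
Thus $\mathcal X^*\in\mathbb X_r$.

Only the observations whose even indices lie in box $j$ carry information about $\mathcal U_j$. For two values $\mathcal U,\mathcal U'$ of $\mathcal U_j$, the divergence between the laws of these observations is
$$\frac{l\pi_0\tau^2\|\mathcal U-\mathcal U'\|^2}{2\sigma^2}\le\frac{4l\tau^2}{r\sigma^2}\le\frac{D(s)}{960}\le\frac{\ln|\mathbb U|}{10}.$$
Given any estimator, apply (F) to the test that selects the nearest candidate on these entries. With probability at least $1/4$, the estimator's root mean square error on them is at least $\tau c_0/2$. Summing over the boxes, the Bayes risk is at least $r'\pi_0\tau^2c_0^2/16\ge c_0^2\tau^2/32$. $\square$

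Complex factors can store information in their phases without enlarging any entry. This removes the dependence on $s$.

**Theorem 4.2.** *Suppose that (i)–(iii) hold. Over the real tensors of complex CP rank at most $2$ with entries bounded by $L$, the minimax risk is at least $c\min\{L^2,\sigma^2D(N)/l\}$.*

*Proof.* Repeat the construction of Lemma 4.1 with $t_i=1$, but assign the value $\exp(\sqrt{-1}\,k\theta_i)$ to the label $k\in[2Z_i]$. These phases span an interval of length at most $3<\pi$. The values with labels $k,k'$ therefore differ by at least $(2/\pi)\theta_i|k-k'|$. Lagrange's identity also holds over $\mathbb C$, and all factors now have norm one, so (5) again implies (6). We obtain a set $\mathbb U$ of rank-one tensors with unimodular entries and pairwise distances at least $c_0$, with $\ln|\mathbb U|\ge D(N)/24$.

Let $\mathbf b\in\mathbb C^{n_2}$ have entries $1$ and $-\sqrt{-1}$, each on at least a third of the indices. Put $\mathcal X_{\mathcal U}=\tau\operatorname{Re}(\mathcal U\circ\mathbf b)$, constant in the remaining modes. This tensor has complex rank at most $2$ and entries bounded by $\tau$. For $\mathcal U\ne\mathcal U'$,
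$$c_0^2\tau^2/3\le\|\mathcal X_{\mathcal U}-\mathcal X_{\mathcal U'}\|^2\le4\tau^2.$$
Take $\tau^2=\min\{L^2,\sigma^2D(N)/l\}/480$. The divergences are at most $2l\tau^2/\sigma^2\le(\ln|\mathbb U|)/10$, and (F) gives the result. $\square$

## 5 Error bound

### 5.1 Packing numbers under a spikiness constraint

The ratio $\|\mathcal X\|_\infty/\|\mathcal X\|$ is the spikiness of Negahban and Wainwright [15]. We study the set
$$\mathbb F(r,s)=\{\mathcal X:\operatorname{rank}\mathcal X\le r,\ \|\mathcal X\|\le1,\ \|\mathcal X\|_\infty\le e^s\}.$$

We first split a tensor into groups of components whose sums have bounded norm. We then choose a reference rank-one tensor for each group and expand around it to a degree independent of $N$.

The CP coefficients are uncontrolled, so we work with exact identities in the spirit of Prony's annihilating filters. If commuting operators $P_j$ satisfy $P_j\mathcal U_j=\mathcal U_j$, then $\prod_j(I-P_j)$ vanishes on the span of the $\mathcal U_j$.

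**Lemma 5.1.** *Let $\mathcal X=\sum_{j=1}^r\alpha_j\mathcal U_j\in\mathbb F(r,s)$, where each $\mathcal U_j$ has real unit factors $\mathbf a_{ij}$. Let $0<\eta\le1$ and*
$$S=2r^2\big(s+r+2+\ln(1/\eta)\big).$$
*Write $\mathcal X_A=\sum_{j\in A}\alpha_j\mathcal U_j$. There are disjoint sets $A_1,\dots,A_m\subseteq[r]$, possibly with $m=0$, such that:*

(a) *$\|\mathcal X-\sum_a\mathcal X_{A_a}\|\le\eta$, and $\|\mathcal X_{A_a}\|\le3$ for each $a$;*

(b) *each $A_a$ contains an index $j$ with $\operatorname{sp}(\mathcal U_j)\le S$ and $\delta(\mathcal U_j,\mathcal U_k)\le2r^{3/2}(r-1)$ for all $k\in A_a$.*

*Proof.* Join $j$ and $k$ when $\delta(\mathcal U_j,\mathcal U_k)^2\le4r^3$, and call the connected components clusters. Let $A_1,\dots,A_m$ be the clusters that contain some $j$ with $\operatorname{sp}(\mathcal U_j)\le S$. Let $W$ be the union of the other clusters. Part (b) follows from the triangle inequality.

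Apply Lemma 2.2 to the following weights, of which there are at most $r^2$:

- $i\mapsto1-\langle\mathbf a_{ij},\mathbf a_{ik}\rangle^2$, for each unordered pair $\{j,k\}$ in different clusters;
- $i\mapsto1-\|\mathbf a_{ij}\|_\infty^{-2}$, for each $j\in W$.

We obtain mutually disjoint sets of modes $B_{jk}$ and $B_j$, with weights at least $4r-1$ and $S/r^2-1$, respectively.

*Step 1: separating the clusters.* Let $A$ be a union of clusters, and let $j\in A$ and $k\notin A$. Put $u=\mathcal U_j^{B_{jk}}$, $w=\mathcal U_k^{B_{jk}}$ and $\gamma=\langle u,w\rangle$. Then $\gamma^2\le e^{1-4r}\le(4r^2)^{-2}$. On the modes $B_{jk}$, define
$$P_{jk}f=\frac{\langle u-\gamma w,f\rangle}{1-\gamma^2}\,u.$$
This operator fixes $\mathcal U_j$ and annihilates $\mathcal U_k$. Its distance in operator norm from the orthogonal projection onto $u$ is $|\gamma|/\sqrt{1-\gamma^2}\le1/(2r^2)$. Set
$$T_A=I-\prod_{j\in A}\Big(I-\prod_{k\notin A}P_{jk}\Big).$$
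The operators $P_{jk}$ in this formula act on disjoint modes. Hence $T_A$ fixes $\mathcal U_j$ for $j\in A$ and annihilates $\mathcal U_k$ for $k\notin A$. In particular, $T_A\mathcal X=\mathcal X_A$.

Each product $\prod_{k\notin A}P_{jk}$ is within $(1+1/(2r^2))^r-1$ of an orthogonal projection. Therefore
$$\|T_A\|\le1+\big(1+1/(2r^2)\big)^{r^2}<3. \tag{7}$$
This proves $\|\mathcal X_{A_a}\|\le3$.

*Step 2: discarding $W$.* For $j\in W$, let $y_j$ maximize $|\mathcal U_j^{B_j}|$, and put $\mathcal W_j=\mathcal U_j^{B_j}/\mathcal U_j^{B_j}(y_j)$. Then $\|\mathcal W_j\|_\infty=1$ and
$$\|\mathcal W_j\|=\prod_{i\in B_j}\|\mathbf a_{ij}\|_\infty^{-1}\le e^{1/2-S/(2r^2)}=\eta\,e^{-s-r-3/2}.$$
On the modes $B_j$, define $P_jf=f(y_j)\mathcal W_j$. This operator fixes $\mathcal U_j$. For every tensor $\mathcal Z$,
$$\|P_j\mathcal Z\|_\infty\le\|\mathcal Z\|_\infty,\qquad\|P_j\mathcal Z\|\le\|\mathcal W_j\|\,\|\mathcal Z\|_\infty.$$
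The operator
$$P=I-\prod_{j\in W}(I-P_j)=\sum_{j\in W}P_j\prod_{k\in W,\,k<j}(I-P_k)$$
therefore fixes $\mathcal X_W$, and it satisfies $\|P\mathcal X\|\le2^r\eta e^{-r-3/2}\le\eta/3$. Moreover, $P$ and $T_W$ act on disjoint modes. Thus
$$\mathcal X_W=PT_W\mathcal X=T_WP\mathcal X,$$
and (7) gives $\|\mathcal X_W\|\le\eta$. $\square$

The next lemma uses real factors in an essential way: an entry is determined by its magnitude and one sign.

**Lemma 5.2.** *For $S>0$ there is a set $\mathbb V$ of unit rank-one tensors, with $\ln|\mathbb V|\le6D(2S)$, such that every unit rank-one tensor $\mathcal U$ with $\operatorname{sp}(\mathcal U)\le S$ satisfies $\delta(\mathcal U,\mathcal V)\le1$ for some $\mathcal V\in\mathbb V$.*

*Proof.* Let $\mathbf a$ be the $i$th unit factor of $\mathcal U$. Put $\mu=\|\mathbf a\|_\infty$ and $\omega_i=1-\mu^{-2}$. Entrywise,
$$\big||a(x)|-1\big|\le(1-\mu^{-1})|a(x)|+\big(1-a(x)^2/\mu^2\big).$$
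So the average of the left-hand side is at most $2\omega_i$.

Round $(|a(x)|-1)/\theta_i$ toward zero to an integer $z(x)$, and put $a'(x)=\operatorname{sgn}(a(x))(1+\theta_iz(x))$, with $\operatorname{sgn}0=1$. Then $\|\mathbf a-\mathbf a'\|<\theta_i<1$. Hence $\mathbf a'\ne0$, and the sine of the angle between $\mathbf a$ and $\mathbf a'$ is at most $\theta_i$. Do this in every mode and normalize. The resulting tensor $\mathcal V$ satisfies $\delta(\mathcal U,\mathcal V)^2\le\sum_i\theta_i^2=1$.

It remains to count the possible tensors $\mathcal V$. Put $t_i=\min\{1,(S/N)\lceil N\omega_i/S\rceil\}$, so that $t_i\ge\omega_i$. The ceilings sum to at most $2N$. Hence $\sum_it_i\le2S$, and there are at most $\binom{3N}N\le8^N$ possible vectors $t$.

Given $t$, the integers in mode $i$ satisfy $\sum_x|z(x)|\le2n_it_i/\theta_i$. Including the signs of $z$ and of $\mathbf a$, the number of choices in this mode is at most
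$$4^{n_i}\binom{n_i+\lfloor2n_it_i/\theta_i\rfloor}{n_i}\le\big(8e(e+t_i/\theta_i)\big)^{n_i}.$$
Therefore $\ln|\mathbb V|\le N\ln8+\nu\ln(8e)+D(2S)\le6D(2S)$, where we used $2N\le\nu\le D(2S)$. $\square$

Let $\mathcal V=\mathbf b_1\circ\cdots\circ\mathbf b_N$ have unit factors, and let $F_i$ be the orthogonal projection onto $\mathbf b_i$ in mode $i$. Define the orthogonal projection
$$\Pi_d^{\mathcal V}=\sum_{B\subseteq[N],\,|B|\le d}\ \prod_{i\in B}(I-F_i)\prod_{i\notin B}F_i.$$

**Lemma 5.3.** *Let $\mathcal Z$ lie in the span of at most $r$ unit rank-one tensors $\mathcal U_j$ with $\delta(\mathcal U_j,\mathcal V)^2\le4r^5$. Then*
$$\|\mathcal Z-\Pi_d^{\mathcal V}\mathcal Z\|\le\exp\big(3r^4-d/(6r)\big)\|\mathcal Z\|.$$

*Proof.* By repeating tensors, assume that there are exactly $r$. Let $Q_{ij}$ be the orthogonal projection onto the $i$th factor of $\mathcal U_j$. For every colouring $\chi:[N]\to[r]$,
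$$\prod_{j=1}^r\Big(I-\prod_{i:\chi(i)=j}Q_{ij}\Big)\mathcal Z=0.$$
Expand this product and average over independent uniform colours. We obtain
$$\mathcal Z=\sum_{\emptyset\ne J\subseteq[r]}(-1)^{|J|+1}\Big(\prod_iK_{iJ}\Big)\mathcal Z,\qquad K_{iJ}=I-\frac1r\sum_{j\in J}(I-Q_{ij}). \tag{8}$$

Put $\Lambda_i=F_i+(1+\frac1{2r})^{1/2}(I-F_i)$. Fix a nonempty $J$ and an index $j\in J$. For a mode $i$, write $K=K_{iJ}$ and $\delta_i=\|Q_{ij}-F_i\|$. The number $\delta_i$ is the sine of the angle between the two factors, so $\sum_i\delta_i^2\le4r^5$. Also, $0\preceq K\preceq I$ and $I-Q_{ij}\preceq r(I-K)$. For a unit vector $f$ and $g=Kf$, these relations give
$$\|(I-Q_{ij})g\|^2\le r\langle f,K^2(I-K)f\rangle\le r\langle f,(I-K^2)f\rangle=r(1-\|g\|^2).$$
Since $\|(I-F_i)g\|\le\|(I-Q_{ij})g\|+\delta_i$, it follows that
$$\|\Lambda_ig\|^2=\|g\|^2+\frac{\|(I-F_i)g\|^2}{2r}\le1+\frac{\delta_i^2}r.$$
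Thus $\|\prod_i\Lambda_iK_{iJ}\|\le e^{2r^4}$, and (8) yields
$$\Big\|\Big(\prod_i\Lambda_i\Big)\mathcal Z\Big\|\le2^re^{2r^4}\|\mathcal Z\|\le e^{3r^4}\|\mathcal Z\|.$$
The operator $\prod_i\Lambda_i$ multiplies the orthogonal component indexed by $B$ by $(1+\frac1{2r})^{|B|/2}\ge e^{|B|/(6r)}$. Restricting to the components with $|B|>d$ proves the claim. $\square$

**Theorem 5.1.** *For all $r\ge1$, $s\ge0$ and $0<\varepsilon\le1$, every $\varepsilon$-separated subset of $\mathbb F(r,s)$ has log-cardinality at most*
$$C\big(H_r(s)+r\nu\ln(1/\varepsilon)\big).$$

*Proof.* The CP parametrization has $r\nu$ variables and degree $N$. Lemma 2.3 therefore settles the case $r\ge N$. It remains to prove the bound $Cr(D(s)+\nu\ln(r/\varepsilon))$.

Put $\eta=\varepsilon/(14r)$ and $d=\lceil6r(3r^4+\ln(1/\eta))\rceil$. Take $S$ from Lemma 5.1 and $\mathbb V$ from Lemma 5.2.

Fix $\mathcal V\in\mathbb V$ with factors $\mathbf b_i$. The tensors $\alpha(\mathbf b_1+\mathbf w_1)\circ\cdots\circ(\mathbf b_N+\mathbf w_N)$ with $\mathbf w_i\perp\mathbf b_i$ are dense among the rank-one tensors. Their images under $\Pi_d^{\mathcal V}$ depend polynomially on $(\alpha,\mathbf w_1,\dots,\mathbf w_N)$. This polynomial map has degree at most $d+1$ and at most $\nu$ variables. By Lemma 2.3, the set
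$$\{\Pi_d^{\mathcal V}\mathcal Z:\operatorname{rank}\mathcal Z\le k,\ \|\mathcal Z\|\le3\}$$
has a $3\eta$-net $\mathbb N(\mathcal V,k)$ of log-cardinality at most $2k\nu\ln(153(d+1)/\eta)$.

Now let $\mathcal X\in\mathbb F(r,s)$ and apply Lemma 5.1. For each set $A_a$, Lemma 5.2 provides $\mathcal V_a\in\mathbb V$ such that
$$\delta(\mathcal U_k,\mathcal V_a)\le1+2r^{3/2}(r-1)\le2r^{5/2}\qquad(k\in A_a).$$
By Lemma 5.3, $\mathcal X_{A_a}$ is within $3\eta$ of $\Pi_d^{\mathcal V_a}\mathcal X_{A_a}$. It is therefore within $6\eta$ of a point of $\mathbb N(\mathcal V_a,|A_a|)$. So $\mathcal X$ is within $7r\eta=\varepsilon/2$ of a sum of such net points. Distinct members of an $\varepsilon$-separated set receive distinct sums.

There are at most $2^r$ possible sequences $(|A_1|,\dots,|A_m|)$. Hence the logarithm of the number of sums is at most
$$r\ln2+6rD(2S)+2r\nu\ln\big(153(d+1)/\eta\big).$$
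We have $2S\le\lambda(s+1)$ with $\lambda=4r^2(r+2+\ln(1/\eta))$. Both $\ln\lambda$ and $\ln((d+1)/\eta)$ are at most $C(1+\ln(r/\varepsilon))$. Lemma 2.1(i) and (iii) finish the proof. $\square$

### 5.2 Analysis of the error bound

We now combine Theorem 5.1 with two classical tools: the penalization argument of Barron and Cover [16], and the local counting of Le Cam and Birgé [17].

**Theorem 5.2.** *Suppose that (i)–(iii) hold, and let $C_0$ be a sufficiently large absolute constant. Then the estimator (4) satisfies*
$$\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|^2\le C\min_{1\le k\le R}\Big\{\inf_{\mathcal X\in\mathbb X_k}\|\mathcal X-\mathcal X^*\|^2+\frac{vH_k(s_k(v))}l\Big\}.$$
*In particular, if $\operatorname{rank}\mathcal X^*\le r\le R$, the error is at most $CvH_r(s_r(v))/l$.*

*Proof.* For a candidate $\mathcal X$, write $\Delta=\mathcal X-\mathcal X^*$ and
$$G(\mathcal X)=\sum_{x\in\Omega}\big(\Delta(x)^2-2\Delta(x)\mathcal E(x)\big).$$
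The estimator minimizes $G(\mathcal X)+C_0vh_k$. Since $v\ge\sigma^2$,
$$\mathbb Ee^{-G(\mathcal X)/(4v)}\le\prod_x\Big(1-\rho+\rho e^{-\Delta(x)^2/(8v)}\Big)\le e^{-l\|\Delta\|^2/(16v)}. \tag{9}$$
The last step is immediate if $\rho=1$. Otherwise $\Delta(x)^2/(8v)\le1/2$, and we use $e^{-y}\le1-y/2$ on $[0,1]$.

For an integer $m\ge1$, consider the members of $\mathbb G_k$ with $\|\Delta\|\le m\varepsilon_k$. Subtract one of them from all of them and divide by $2m\varepsilon_k$. Since $h_k\ge k\nu$, we have $L/\varepsilon_k\le e^{s_k(v)}$. The resulting tensors thus form a $1/(2m)$-separated subset of $\mathbb F(2k,s_k(v))$. By Theorem 5.1 and the inequality $H_{2k}\le4H_k$, their number is at most $\exp(C_1h_k(1+\ln m))$. As $h_k\ge1$,
$$\sum_{\mathcal X\in\mathbb G_k}e^{-l\|\Delta\|^2/(32v)}\le\sum_{m\ge1}\Big(e^{C_1(1+\ln m)-(m-1)^2/32}\Big)^{h_k}\le e^{C_2h_k}. \tag{10}$$

Take $C_0\ge4(C_2+1)$ and put
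$$\Phi(k,\mathcal X)=\frac{l\|\Delta\|^2/8-G(\mathcal X)-C_0vh_k}{4v}.$$
By (9) and (10), $\mathbb E\sum_{k,\mathcal X}e^{\Phi(k,\mathcal X)}\le\sum_ke^{-h_k}\le1$. Jensen's inequality gives $\mathbb E\,\Phi(\hat k,\widehat{\mathcal X})\le0$.

For any fixed $k\le R$ and $\mathcal X_0\in\mathbb G_k$, the minimizing property now yields
$$\frac l8\,\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|^2\le\mathbb E\,G(\mathcal X_0)+C_0vh_k=l\|\mathcal X_0-\mathcal X^*\|^2+C_0vh_k.$$
Every member of $\mathbb X_k$ lies within $\varepsilon_k$ of $\mathbb G_k$, and the theorem follows. $\square$

**Corollary 5.3.** *Suppose that (i)–(iii) hold, that $1\le r\le\prod_{i\text{ even}}n_i$, and that $\sigma\ge L$ or $\rho=1$. Put $s=s_r(\sigma^2)$ and $\psi=\min\{L^2,\sigma^2rD(s)/l\}$. Then*
$$c\,\psi\le\mathfrak M_r\le C\Big(1+\frac{\nu\ln\min\{r,N\}}{D(s)}\Big)\psi\le C(1+\ln r)\,\psi.$$

*Proof.* The lower bound is Theorem 4.1. In Theorem 5.2 we may take $\sigma^2\le v\le2\sigma^2$, so that $s_r(v)\le s$. The zero estimator has error at most $L^2$. Choose whichever of the two estimators has the smaller bound. $\square$

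**Remark 5.1.** Let all $n_i=n$, $\sigma=L$ and $l\ge rNn$, with $r\le n^{\lfloor N/2\rfloor}$ fixed. By (3), the rate has three regimes.

| $s=\ln\big(l/(rNn)\big)$ | Order of $\mathfrak M_r/\sigma^2$ |
|---|---|
| $s\le2\sqrt N$ | $Nn/l$ |
| $s=K\sqrt N$, with $2\le K\le\sqrt N$ | $(Nn/l)\ln K$ |
| $s\ge N^{1/2+\xi}$, with $0<\xi<1/2$ fixed | $(Nn/l)\ln N$ |

For large $N$, all three occur within the admissible range $l\le n^N$. In the last regime the two bounds of Corollary 5.3 agree within $O(1/\xi)$ for every admissible rank, whether fixed or not.

**Remark 5.2.** Consider any bound that has the form $(\sigma^2+L^2)\Psi$ and holds on $\mathbb X_r$ for all $\sigma$ and $L$. For $r\le n_2n_4\cdots$, Theorem 4.1 with $\sigma=L$ forces
$$\Psi\ge c\min\Big\{1,\ \frac rl\,D\Big(\ln_+\frac l{r\nu}\Big)\Big\}.$$
Theorem 5.2 and the zero estimator attain this value within $O(1+\ln r)$ at every noise level. At fixed rank, this answers the question of Section 1.

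**Remark 5.3.** Let all $n_i=n$ and $\sigma=L$, fix a sufficiently small relative accuracy, and let $N$ be large. Fixed real rank then requires $\Theta(Nn)$ observations. By Theorem 4.2, complex rank two requires $\Omega(Nn\ln N)$ observations. Every unfolding of the tensors in that theorem has rank at most two. So the analogue of Theorem 5.2 fails for real tensor-train rank.

## 6 Conclusions

We determined the minimax rate for completing bounded real tensors of fixed CP rank $r\le n_2n_4\cdots$, uniformly in the order and the mode sizes, when $\sigma\ge L$ or all entries are observed. For equal mode sizes, the rate departs from the parameter count when the oversampling ratio passes $e^{\Theta(\sqrt N)}$.

Two gaps remain. We do not know for which growing ranks the term $\ln\min\{r,N\}$ in the upper bound is necessary. Also, when $\sigma\ll L$ and entries are missing, our upper bound scales with $L^2$ and our lower bound with $\sigma^2$, so they do not determine the rate in that regime.

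## Appendix A. The proof of Lemma 2.3

Warren's theorem [12] states that $k\ge p$ real polynomials of degree at most $d$ in $p$ variables realize at most $(4edk/p)^p$ sign vectors in $\{-1,1\}^k$.

Let the separated set have $e^h$ elements. We may assume that $h\ge p$. Take two of its points $u,u'$. The vectors $(u,1)$ and $(u',1)$ have norms at most $\sqrt2$ and span a parallelogram of area at least $\varepsilon$. Their angle is therefore at least $\varepsilon/2$. An affine function with independent standard Gaussian coefficients thus gives $u$ and $u'$ opposite signs with probability at least $\varepsilon/(2\pi)$.

Draw $k=\lceil4\pi h/\varepsilon\rceil$ such functions, so that $p\le k\le14h/\varepsilon$. A given pair receives the same sign vector with probability at most $e^{-2h}$. By a union bound, some choice of the functions gives all the points distinct sign vectors with no zero entries. By continuity, each of these sign vectors is also realized on $F(\mathbb R^p)$.

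With $y=h/p$, Warren's theorem gives
$$y\le\ln(153d/\varepsilon)+\ln y\le\ln(153d/\varepsilon)+y/2.$$
Hence $h\le2p\ln(153d/\varepsilon)$. $\square$
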